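\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Validity Proof for Black-Box Lower Bounds on R\'enyi Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kutta, Askin and Dunsche proposed a statistical lower bound for the R\'enyi divergence of two output distributions. Their main theorem asserts that it is asymptotically valid, uniformly over large classes of densities. We show that the theorem is false as printed, and we give a short proof of a corrected version. For continuous densities the main correction is one sign in the bandwidth condition, and uniformity holds over the entire class. For discrete densities, equal distributions and very small floors must be excluded. The proof uses a single pointwise moment inequality and no uniform concentration of density estimators. Its main idea is to compare every error with the sum of the standard error and the safety margin created by flooring.
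\end{abstract}

\section{Introduction}

Differential Privacy \cite{Dwork} limits the influence of one individual on the output of a randomized algorithm. R\'enyi Differential Privacy (RDP) \cite{Mironov} measures this influence by a R\'enyi divergence. An auditor who sees only outputs can therefore refute a privacy claim by bounding a divergence from below.

Kutta, Askin and Dunsche \cite{KAD} construct such a bound from two density estimators, one of which is smoothly floored. Their Theorem~1 states that it asymptotically keeps its confidence level. The proof is written for continuous densities. It combines uniform concentration of kernel estimators \cite{KSRW}, the Berry--Esseen theorem and a separate analysis of eight remainders.

We give a simpler argument that covers discrete and continuous densities together. One Taylor expansion treats both the estimator and its estimated variance, and it reduces all stochastic errors to two deterministic integrals. The statement of \cite{KAD} cannot be proved word for word, since it has counterexamples. We list each of our departures from it after Theorem~\ref{thm}.

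Section~II states the problem. Section~III contains the bound and the theorem, and Section~IV the counterexamples. We then discuss related work and conclude. The proof is in the Appendix.

\section{Preliminaries and Problem Statement}

\subsection{Privacy Definitions}
\noindent Densities live on a finite set $\mathcal X$ or on $\R^d$. In the first case, integrals are sums. We fix an order $\lambda>1$.

\begin{definition}[R\'enyi divergence and RDP]
For densities $p,q$ let
\[
I:=\int p^\lambda q^{1-\lambda}\in[1,\infty],\qquad
D_\lambda(p,q):=\frac{\log I}{\lambda-1}.
\]
An algorithm satisfies $(\lambda,\varepsilon)$-RDP if $D_\lambda(p,q)\le\varepsilon$ whenever $p,q$ are its output densities on adjacent databases.
\end{definition}

\subsection{Problem Formulation}
\noindent We observe independent outputs $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$. A statistic $\hat\ell$ \emph{covers} if $\hat\ell\le D_\lambda(p,q)$, in which case it is also a lower bound for $\varepsilon$. The task is to show that the statistic of \cite{KAD} covers with probability at least $1-\alpha-o(1)$, uniformly in $(p,q)$.

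\section{Statistical bounds for the R\'enyi divergence}

\noindent We recall the construction of \cite{KAD} and then state its guarantee.

\subsection{Density estimation}
\noindent In the discrete case, $\hat p$ and $\hat q$ are relative frequencies. In the continuous case,
\[
\hat p(t):=\frac1n\sum_{i=1}^nK_h(t-X_i),\qquad K_h(t):=h^{-d}K(t/h),
\]
for a kernel $K$ and a bandwidth $h$, and $\hat q$ is defined likewise.

\subsection{The lower bound}
\noindent For a floor $\tau>0$ and a parameter $\beta>0$, the softmax and its derivative are
\[
y_\tau:=\frac{\log(e^{\beta y}+e^{\beta\tau})}{\beta},\qquad
\pi(y):=\frac{e^{\beta y}}{e^{\beta y}+e^{\beta\tau}}.
\]
To a pair of functions $(x,y)$ we attach four integrals,
\begin{equation}\label{four}
\begin{aligned}
J&:=\int x^\lambda y_\tau^{1-\lambda},&
T_1&:=\int x^{2\lambda-1}y_\tau^{2-2\lambda},\\
T_2&:=\int x^{2\lambda}\frac{\pi(y)^2y}{y_\tau^{2\lambda}},&
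T_3&:=\int x^{\lambda}\frac{\pi(y)y}{y_\tau^{\lambda}},
\end{aligned}
\end{equation}
and the variance functional
\[
V:=\lambda^2(T_1-J^2)+(\lambda-1)^2(T_2-T_3^2).
\]
Hats denote evaluation at $(\hat p,\hat q)$. With the standard normal quantile $z:=\Phi^{-1}(1-\alpha)$, the bound of \cite{KAD} is
\begin{equation}\label{ell}
\hat\ell(\alpha):=\frac1{\lambda-1}\Big(\log\hat J-\frac{z}{\hat J}\sqrt{\hat V_+/n}\Big).
\end{equation}
If $K$ changes sign, $\hat V$ and $\hat J$ can be negative, so conventions are needed. We have used the positive part $\hat V_+$, and we report the trivial bound $\hat\ell:=0$ when $\hat J<1/2$.

\subsection{Theoretical guarantees}
\noindent As in \cite{KAD}, $\lfloor s\rfloor$ is the largest integer strictly below $s$. The symbol $\asymp$ denotes equality up to constant factors.

\begin{definition}
A density $p$ belongs to the Nikol'ski class $\mathcal N(s,L)$ if it has weak derivatives up to order $\lfloor s\rfloor$ and
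\[
\|\partial^\nu p(\cdot+t)-\partial^\nu p\|_2\le L|t|^{s-\lfloor s\rfloor}
\]
for all $t\in\R^d$ and all multi-indices with $|\nu|=\lfloor s\rfloor$.
\end{definition}

\noindent This includes both the ordinary and the weak class of \cite{KAD}.

\begin{assumption}[Continuous densities]\label{cont}\mbox{}\\
(1): $p,q\in\mathcal N(s,L)$ with $s\ge1.5$, and their first partial derivatives are bounded in modulus by $L$.\\
(2): $h\asymp n^{-u}$ and $\tau\asymp1/\beta\asymp n^{-v}$, where $v>0$ and
\[
\max\Big(v(2\lambda+1),\frac1{2s}+\frac{\lambda v}s\Big)<u<\frac1{2d}-\frac{v(\lambda+1)}d.
\]
(3): $K$ is symmetric and Lipschitz, $\int K=1$, its moments of orders $1,\dots,\lfloor s\rfloor$ vanish, and $\int|K(y)||y|^{\max(2,s)}dy<\infty$. Either $K\ge0$ or $\lambda$ is an integer.
\end{assumption}

\begin{assumption}[Discrete densities]\label{disc}\mbox{}\\
(1): $p,q$ are densities on $\mathcal X$ with $\|p-q\|_1\ge\eta$, for an arbitrary fixed $\eta>0$.\\
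(2): $\tau\asymp1/\beta\asymp n^{-v}$ with $0<v<1$.
\end{assumption}

\begin{theorem}\label{thm}
Let Assumption~\ref{cont} or~\ref{disc} hold, and let $\mathcal P$ be the set of all pairs allowed by its part (1). Then for every $\alpha\in(0,1)$,
\[
\liminf_{n\to\infty}\inf_{(p,q)\in\mathcal P}\PR\big(D_\lambda(p,q)\ge\hat\ell(\alpha)\big)\ge1-\alpha.
\]
\end{theorem}

\noindent Three differences from \cite{KAD} respond to counterexamples, given in Section~\ref{counter}.
\begin{itemize}
\item[(a)] Discrete pairs are separated. Every fixed pair $p\ne q$ is covered, whereas the claim is false for $p=q$.
\item[(b)] The upper bound on $u$ is printed in \cite{KAD} with a plus sign. The minus sign is what the estimate of the remainder $R_3$ in that paper requires.
\item[(c)] The discrete condition in \cite{KAD} is $v<1/(2\min\{3\lambda-3,2\lambda+1\})$. For $\lambda\ge7/6$ it implies ours. For $\lambda<7/6$ it admits $v=1$, where the claim is false.
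\end{itemize}

\noindent The other differences make the statement precise. We read the $\mathcal O$-symbols for $h,\tau,\beta$ as exact orders, as the original proof does, and we normalize the kernel by $h^d$. A signed kernel needs an integer $\lambda$ for $\hat p^\lambda$ to be defined. The $s$-th absolute moment of $K$ is a hypothesis of \cite[Prop.~1.5]{Tsybakov}, on which the bias bound of \cite{KAD} rests. Finally, for $\alpha\le1/2$ our convention on $\hat J$ does not affect coverage, because \eqref{ell} is negative when $0<\hat J<1/2$. For confidence levels below $50\%$ it does modify the bound, and we do not prove the theorem without it.

The idea of the proof is as follows. Flooring lowers the target of estimation and so leaves a margin $G$ below the truth. In \cite{KAD} this margin is discarded in the first step. One then needs a uniform central limit theorem, which is delicate when much mass lies below the floor. But in exactly that situation the margin is large. We therefore keep it and divide by
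\[
\omega=\text{standard error}+\text{margin}.
\]
On this scale, crude bounds make all errors negligible.

We also expand around $\E\hat p,\E\hat q$ instead of $p,q$. If $K\ge0$, smoothing can only lower the divergence, so no bias estimate is needed. For such kernels the proof uses neither the Nikol'ski condition, nor the vanishing moments, nor the constraint $u>1/(2s)+\lambda v/s$. In particular, it covers the Gaussian kernel and Lipschitz densities in every dimension.

\section{Counterexamples}\label{counter}

\noindent Each example satisfies the assumptions printed in \cite{KAD}. None is needed for the proof of Theorem~\ref{thm}. We write $\lesssim$ for inequality up to a constant factor.

\subsection{Equal discrete densities}
\noindent Let $p=q$ be uniform on $k\ge2$ points and let $\alpha<1/2$. With probability tending to one, $\hat q_\tau-\hat q$ and $1-\pi(\hat q)$ are at most $e^{-c\beta}$ for some $c>0$. Put $Q:=\sum(\hat p-\hat q)^2/\hat q$. By the multinomial central limit theorem, $nQ/2$ converges in law to $W\sim\chi^2_{k-1}$. Expanding in $\hat p/\hat q-1$ gives
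\begin{align*}
\hat J&=1+\lambda(\lambda-1)Q/2+o_P(1/n),\\
\hat V&=2\lambda^2(\lambda-1)^2Q+o_P(1/n).
\end{align*}
Hence $n\hat\ell$ converges in law to $\lambda(W-2z\sqrt W)$. As $D_\lambda(p,q)=0$, the coverage probability tends to $\PR(W\le4z^2)$. For $\alpha=0.05$ and $k=21$, this limit is below $5\%$ instead of at least $95\%$.

\subsection{The printed bandwidth range}
\noindent Take $d=1$, $\lambda=s=2$, $K(y)=\frac34(1-y^2)_+$, $h=n^{-0.6}$ and $\tau=1/\beta=n^{-0.05}$. The printed range is $0.3<u<0.65$. Let $p$ be smooth with support in $[0,1]$ and let $q$ be standard normal. Put $\psi:=p/q$ and $N:=nh=n^{0.4}$. With integrals over $[-1,2]$,
\[
\hat J=\int(2\psi\hat p-\psi^2\hat q_\tau)+Q,\quad
Q:=\int\frac{(\hat p-\psi\hat q_\tau)^2}{\hat q_\tau}.
\]
By Lemma~\ref{mom} and \eqref{bias1} in the Appendix, $\hat p-p$ and $\hat q-q$ have $k$-th absolute moments $O(N^{-k/2})$ for all $k$. So on $[-1,2]$, the probability that $\hat q(t)<q(t)/2$ decays faster than any power of $n$. The same is then true of the moments of $\hat q_\tau-\hat q$, and $1/\hat q_\tau$ has bounded moments.

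It follows that $\hat V=O_P(1)$ and $\E Q^2\lesssim N^{-2}$. Up to a negligible term, the first integral is an average of bounded i.i.d.\ variables with mean $I+O(h)$, so it equals $I+O_P(n^{-1/2})$. Conditioning on $\hat q$ gives
\[
\E Q\ge\int\Var(\hat p)\,\E[1/\hat q_\tau]\gtrsim1/N.
\]
By the Paley--Zygmund inequality, $\PR(Q\ge c/N)\ge c$ for some $c>0$ that does not depend on $\alpha$. Since $1/N\gg n^{-1/2}$, the bound fails with probability at least $c-o(1)$. This contradicts the printed theorem for $\alpha<c$.

\subsection{A very small discrete floor}
\noindent Let $\lambda<7/6$ and $\tau=1/\beta=1/n$, so that $0_\tau=\log(1+e)/n$. On $\mathcal X=\{0,1\}$ take $p(1)=1$ and $q(1)=2\cdot0_\tau$. The probability of $\hat q(1)=0$ tends to $(1+e)^{-2}>0.07$. On this event $\hat V=0$ and $\hat\ell=D_\lambda(p,q)+\log2$. Thus uniform validity fails at $\alpha=0.05$, even for separated pairs.

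\section{Related work}

The closest work is \cite{KAD}, and we know of no other proof of its theorem. The statistic, the form of its linear term and the observation that flooring lowers the divergence all come from there. Flooring was used earlier in \cite{AKD}. Taylor expansions of divergence estimators for densities bounded away from zero appear in \cite{Krishnamurthy,Kandasamy}. Sreekumar, Goldfeld and Kato \cite{SGK} audit privacy by passing to Gaussian-smoothed distributions through the data-processing inequality (see \cite{vEH} for its R\'enyi version). We use the same device for nonnegative kernels. The breakdown of normal limits at $p=q$, which drives our first counterexample, is well known \cite{Salicru,SGK,Hudson}.

Other RDP audits use variational formulas and come with finite-sample guarantees \cite{Kong,SK,KVA}. They concern different statistics and do not imply Theorem~\ref{thm}.

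\section{Conclusion}
\noindent With corrected assumptions, the lower bound of \cite{KAD} is uniformly valid. Keeping the flooring margin in the normalization reduces the proof to pointwise moment bounds and deterministic inequalities. In practice, a small positive bound for a discrete algorithm should not be taken as evidence that $p\ne q$.

\appendix

\noindent Throughout, $n$ is large and the pair $(p,q)\in\mathcal P$ may depend on $n$. Constants in $\lesssim$ and $\asymp$ depend neither on $n$, nor on the pair, nor on the point of evaluation. In the discrete case, convolution with $K_h$ or $|K_h|$ means the identity, and statements made for $K\ge0$ apply.

\subsection{Details on density estimation}
\noindent Let $N:=nh^d$ in the continuous case and $N:=n$ in the discrete case. In both, $\kappa:=1/(N\tau)\to0$. Put
\[
f:=\E\hat p=K_h*p,\qquad\bar f:=|K_h|*p,
\]
and define $g,\bar g$ from $q$ in the same way. From now on, $J,T_i,V$ are evaluated at $(f,g)$. We write $r:=f/g_\tau$ and
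\[
m:=\bar f+\frac1N,\quad\rho:=\frac m{g_\tau},\quad
\delta^2:=\frac1{Nm}+\frac1{Ng_\tau}\le2.
\]
Thus $\rho$ bounds $|r|$, and $\delta$ measures the relative noise at a point.

Densities with a common Lipschitz constant are uniformly bounded, so $\rho\lesssim1/\tau$. In the continuous case $f,g$ are uniformly Lipschitz, and
\begin{equation}\label{bias1}
|f-p|+\big|\bar f-\|K\|_1p\big|\lesssim h=o(\tau),
\end{equation}
with the same bound for $q$. Since also $1/N=o(\tau)$, in both cases
\begin{equation}\label{comp}
\bar g+\tfrac1N\lesssim g_\tau,\qquad
p\asymp f\asymp\bar f\asymp m\ \text{ on }\{\rho\ge1\}.
\end{equation}

\begin{lemma}\label{mom}
For every real $k\ge1$, at every point,
\[
\E|\hat p-f|^k\lesssim\frac{\bar f}m\Big(\frac mN\Big)^{k/2},\quad
\E|\hat q-g|^k\lesssim\Big(\frac{g_\tau}N\Big)^{k/2}.
\]
\end{lemma}
\begin{proof}
Rosenthal's inequality \cite{Rosenthal} states that independent centered variables satisfy, for $k\ge2$,
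\[
\E\Big|\sum\zeta_i\Big|^k\le C_k\Big\{\Big(\sum\E\zeta_i^2\Big)^{k/2}+\sum\E|\zeta_i|^k\Big\}.
\]
The summands of $\hat p$ are $O(1/N)$, and their absolute means add up to $\bar f$. This gives the bound $(\bar f/N)^{k/2}+\bar fN^{1-k}$ and proves the first claim for $k\ge2$. For $k=1$ use $\E|\hat p-f|\lesssim\min\{\bar f,(\bar f/N)^{1/2}\}$. H\"older's inequality covers $1<k<2$. The second claim follows from the first, applied to $q$, and \eqref{comp}.
\end{proof}

\subsection{Properties of the softmax function}
\noindent The softmax is $1$-Lipschitz and satisfies $y_\tau\ge\max(y,\tau)$. From $\beta\tau\asymp1$, $\pi(y)\le e^{\beta y}$ and $\pi'(y)\le\beta e^{-\beta|y-\tau|}$ we get, for all real $y$,
\[
y_\tau\asymp\max(y,\tau),\quad\pi|y|\lesssim y_\tau,\quad(|y|+y_\tau)\pi'\lesssim1.
\]
Each integrand in \eqref{four} therefore has the form $x^\gamma w(y)$, where $\lambda\le\gamma\le2\lambda$ and $|w^{(j)}(y)|\lesssim y_\tau^{1-\gamma-j}$ for $j=0,1$. For the integrand of $J$ this also holds with $j=2$.

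If $y$ lies between $g$ and $\hat q$, then
\[
g_\tau/y_\tau\le2+4(\hat q-g)^2/(\tau g_\tau).
\]
Indeed, $y_\tau\ge g_\tau/2$ if $|\hat q-g|\le g_\tau/2$, and $y_\tau\ge\tau$ otherwise. By Lemma~\ref{mom}, the right side has bounded moments of every order. Taylor's theorem, the Cauchy--Schwarz inequality and Lemma~\ref{mom} now give
\begin{equation}\label{wexp}
\begin{aligned}
\E|w(\hat q)-w(g)|&\lesssim g_\tau^{1-\gamma}\delta,\\
\E|w(\hat q)-w(g)-w'(g)(\hat q-g)|&\lesssim g_\tau^{1-\lambda}\delta^2,
\end{aligned}
\end{equation}
where the second line refers to the integrand of $J$.

\subsection{Proof of Theorem \ref{thm}}
\noindent If the theorem fails, there is a sequence of sample sizes and pairs along which the coverage probability has a limit below $1-\alpha$. We work along this sequence and pass to subsequences freely. We may assume $I<\infty$. The errors will be expressed through
\[
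\Err:=\int\bar f\rho^{\lambda-1}\delta^2,\qquad M_k:=\int\bar f(1+\rho)^k\ge1.
\]

\noindent\textbf{Step 1: Expansion.} Let $\Delta:=\hat p-f$. Lemma~\ref{mom} gives $\E|\Delta|^k\lesssim\bar fm^{k-1}\delta^k$, and hence
\begin{equation}\label{xexp}
\begin{aligned}
\E|\hat p^\gamma-f^\gamma|&\lesssim\bar fm^{\gamma-1}\delta,\\
\E|\hat p^\lambda-f^\lambda-\lambda f^{\lambda-1}\Delta|&\lesssim\bar fm^{\lambda-1}\delta^2.
\end{aligned}
\end{equation}
To see this, bound the first difference by a multiple of $m^{\gamma-1}|\Delta|+|\Delta|^\gamma$. For $\lambda\ge2$, the second is $\lesssim m^{\lambda-2}\Delta^2+|\Delta|^\lambda$. For $\lambda<2$ we have $K\ge0$ and $f=\bar f$, and it is $\lesssim\min(f^{\lambda-2}\Delta^2,|\Delta|^\lambda)$. Use the first entry if $f\ge1/N$, where $f\asymp m$, and the second otherwise, where $\delta\asymp1$.

Now write $\hat p^\gamma w(\hat q)-f^\gamma w(g)$ as
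\begin{multline*}
(\hat p^\gamma-f^\gamma)w(g)+f^\gamma\big(w(\hat q)-w(g)\big)\\
+(\hat p^\gamma-f^\gamma)\big(w(\hat q)-w(g)\big).
\end{multline*}
The last two factors are independent. By \eqref{wexp} and \eqref{xexp}, each integral in \eqref{four} has mean absolute error
\begin{equation}\label{first}
\lesssim\int\bar f\rho^{\gamma-1}\delta\le\sqrt{\Err M_{2\gamma-\lambda-1}}.
\end{equation}
We have $|J|,|T_3|,\Err\lesssim M_{\lambda-1}$, and $M_{\lambda-1}^3\lesssim M_{3\lambda-1}$ by H\"older's inequality. So \eqref{first} also controls the squares in $V$, and
\begin{equation}\label{Vexp}
\hat V-V=O_P\big(\sqrt{\Err M_{3\lambda-1}}\big).
\end{equation}
Let $a:=\lambda r^{\lambda-1}$ and $b:=(1-\lambda)\pi(g)r^\lambda$. With the second lines of \eqref{wexp} and \eqref{xexp}, the same decomposition gives
\begin{equation}\label{Jexp}
\begin{gathered}
\hat J-J=Z+O_P(\Err),\\
Z:=\int a(\hat p-f)+\int b(\hat q-g).
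\end{gathered}
\end{equation}
Here $Z$ is the centered average of the i.i.d.\ variables $(K_h*a)(X_i)+(K_h*b)(Y_i)$. Let $\sigma^2$ be their variance. By Jensen's inequality and \eqref{comp}, their third absolute moment is
\begin{equation}\label{third}
\lesssim\int\bar f|a|^3+\int\bar g|b|^3\lesssim M_{3\lambda-1}.
\end{equation}

\noindent\textbf{Step 2: Consistency.} The set $\{\rho<1\}$ contributes $O(1)$ to $J$, $T_1$ and $M_k$. So \eqref{comp} yields
\begin{equation}\label{M}
M_{\lambda-1}\lesssim1+J_+,\qquad M_{2\lambda-2}\lesssim1+|T_1|.
\end{equation}
Let $B:=\{g<\tau/2\}$. Put $\mu:=\int_Bf\le1$ if $\lambda<2$, and $\mu:=0$ otherwise. We claim that
\begin{equation}\label{E}
\Err\lesssim\kappa M_{\lambda-1}+\kappa^{\lambda-1}\mu.
\end{equation}
As $\delta^2\le\kappa+\min(1,\kappa/\rho)$, it suffices to integrate $\bar f\rho^{\lambda-1}\min(1,\kappa/\rho)$ over $\{\rho<1\}$. For $\lambda\ge2$ this function is at most $\kappa\bar f$. For $\lambda<2$ it is at most $\kappa^{\lambda-1}f$ on $B$, and at most $\kappa g_\tau\lesssim\kappa g$ off $B$. This proves \eqref{E}.

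By \eqref{first}, \eqref{M} and \eqref{E}, $\hat J-J=o_P(1+J_+)$. If $J<1/4$ along a subsequence, then $\hat\ell=0$ with probability tending to one, and the bound covers. So we may assume $J\ge1/4$, and then $\hat J/J\to1$ in probability.

\smallskip
\noindent\textbf{Step 3: Normalization.} Define the margin and the scale by
\[
G:=J\log(I/J),\qquad\omega:=\sigma/\sqrt n+G_+.
\]
The following deterministic lemma is proved in Appendix~\ref{rates}.

\begin{lemma}\label{size}
If $J\ge1/4$, then $\omega>0$ and
\begin{align*}
&\text{(i) }\ \Err=o(\omega),&&\text{(ii) }\ M_{3\lambda-1}=o(n^2\omega^3),\\
&\text{(iii) }\ V-\sigma^2=o(n\omega^2),&&\text{(iv) }\ G=G_++o(\omega).
\end{align*}
\end{lemma}

\noindent Pass to a subsequence with $\sigma/(\sqrt n\omega)\to\theta\in[0,1]$. Then $G/\omega\to1-\theta$ by (iv). By \eqref{Vexp} and (i)--(iii), $\hat V/(n\omega^2)\to\theta^2$ in probability. By \eqref{third}, (ii) and Lyapunov's central limit theorem, $Z/\omega$ converges in law to $\theta\xi$, with $\xi$ standard normal. (For $\theta=0$, use Chebyshev's inequality.) By \eqref{Jexp} and (i), $(\hat J-J)/\omega$ has the same limit.

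The trivial bound always covers, so it is enough to treat formula \eqref{ell}. For it, $(\lambda-1)\hat J\,(\hat\ell-D_\lambda(p,q))$ equals
\[
\hat J\log\frac{\hat J}J-z\sqrt{\hat V_+/n}-\frac{\hat J}JG.
\]
The first term is $(1+o_P(1))(\hat J-J)$. After division by $\omega$, the expression therefore converges in law to
\[
\theta(\xi-z)-(1-\theta).
\]
If $\theta=0$, the coverage probability tends to one. Otherwise its lower limit is at least $\Phi(z+(1-\theta)/\theta)\ge1-\alpha$. This contradiction proves the theorem.\hfill$\square$

\subsection{Proof of Lemma \ref{size}}\label{rates}
\noindent The last two paragraphs are needed only for continuous densities with $\lambda<2$ or with a signed kernel.

\smallskip
\noindent\textbf{The margin for $K\ge0$.} H\"older's inequality gives $f^\lambda g^{1-\lambda}\le K_h*(p^\lambda q^{1-\lambda})$, so $\int f^\lambda g^{1-\lambda}\le I$. Since $g_\tau\ge g$ everywhere and $g_\tau\ge2g$ on $B$,
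\[
I-J\ge(1-2^{1-\lambda})\int_Bf^\lambda g^{1-\lambda}.
\]
In particular $G\ge0$, which proves (iv). The last integral is at least $\int_Bg_\tau r^\lambda$, and at least $\mu^\lambda$ by H\"older's inequality. Both quantities are $\lesssim J$, and $G\gtrsim\min(J,I-J)$. Hence
\begin{equation}\label{margin}
\mu^\lambda+\int_Bg_\tau r^\lambda\lesssim\omega.
\end{equation}

\noindent\textbf{Discrete densities.} Here $(f,g)=(p,q)$ and $V=\sigma^2$, so (iii) holds. Put $M:=M_{2\lambda-1}$. By \eqref{comp}, $M\lesssim1+\sum q_\tau r^{2\lambda}$. Off $B$ we have $q\asymp q_\tau$ and $\pi(q)\asymp1$, so this part of the sum is $\lesssim T_2\lesssim\sigma^2+J^2$. By \eqref{margin}, the part on $B$ is $\lesssim\omega^2/\tau\le n\omega^2$. Thus $M\lesssim J^2+n\omega^2$.

Suppose that $n\omega^2=o(J^2)$ along a subsequence. Jensen's inequality gives $J^{2+1/(\lambda-1)}\le M\lesssim J^2$, so $J$ is bounded and $\sigma\to0$. Let $(p_*,q_*)$ be a limit point of $(p,q)$. As $J$ is bounded, $p_*$ vanishes wherever $q_*$ does. As $\Var b(Y_1)\to0$, the ratio $p_*/q_*$ is constant on $\{q_*>0\}$. So $p_*=q_*$, contrary to Assumption~\ref{disc}. We conclude that $1\le M\lesssim n\omega^2$.

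Let $R:=\max(1+\rho)^\lambda$. Since $p\gtrsim\tau\rho$ on $\{\rho\ge1\}$, we have $\tau R^2\lesssim M$, so $R\lesssim\sqrt\kappa\,n\omega=o(n\omega)$. Now (i) and (ii) follow from $\Err\lesssim R/n$ and $M_{3\lambda-1}\le RM$.

\smallskip
\noindent\textbf{Continuous densities.} Assumption~\ref{cont}(2) gives
\begin{equation}\label{par}
\begin{aligned}
h&=o(\tau^{2\lambda+1}),&\kappa&=o(\tau^\lambda/\sqrt n),\\
h^s&=o(\tau^\lambda/\sqrt n),&\tau^{-3\lambda-2}&=o(\sqrt n).
\end{aligned}
\end{equation}
The last relation follows from $v(2\lambda+1)<1/2-v(\lambda+1)$.

We first show that the variance cannot be too small, because a Lipschitz density must pass through small values. Precisely, $\PR(p(X_1)\le t)\gtrsim t^2$ for $0<t\le1$. This is clear unless the open set $A:=\{p>t\}$ has probability at least $1/2$. In that case its volume satisfies $1\lesssim|A|<\infty$. For a centered ball $A'$ whose radius is a small multiple of $t$, we have $p>t/2$ on $A+A'$. The Brunn--Minkowski inequality $|A+A'|^{1/d}\ge|A|^{1/d}+|A'|^{1/d}$ \cite{Gardner} shows that $(A+A')\setminus A$ has volume $\gtrsim t$. On this set $t/2<p\le t$, which proves the claim.

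Take $t=c\tau$ with a small constant $c$, and let $p(x)\le t$. For $|y|\le\sqrt{\tau/h}$ we have $|r(x+hy)|\le2c$. The remaining $y$ have $|K|$-mass $O(h/\tau)$, and $|a|\lesssim\tau^{1-\lambda}$. Therefore
\[
|(K_h*a)(x)|\le\lambda\|K\|_1(2c)^{\lambda-1}+O(h\tau^{-\lambda})\le\lambda/8.
\]
But $(K_h*a)(X_1)$ has mean $\lambda J\ge\lambda/4$. Hence
\begin{equation}\label{low}
\sqrt n\,\omega\ge\sigma\gtrsim\tau J.
\end{equation}

By \eqref{M}, \eqref{par} and \eqref{low}, $\kappa M_{\lambda-1}=o(\omega)$. If $\lambda<2$, then \eqref{margin} gives $\kappa^{\lambda-1}\mu\lesssim(\kappa^\lambda)^{1-1/\lambda}\omega^{1/\lambda}=o(\omega)$. So \eqref{E} proves (i). For (ii), compare
\[
M_{3\lambda-1}\lesssim\tau^{-2\lambda}J\quad\text{with}\quad n^2\omega^3\gtrsim\sqrt n\,\tau^3J^3
\]
and use \eqref{par}. For (iii), the symmetry of $K$ gives
\begin{align*}
V-\sigma^2={}&\int p\,\big[K_h*a^2-(K_h*a)^2\big]\\
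&+\int q\,\big[K_h*b^2-(K_h*b)^2\big].
\end{align*}
The first bracket is unchanged if a constant $a_0$ is subtracted from $a$. So for any $a_0$, its modulus at $x$ is
\begin{equation}\label{br}
\lesssim\int|K(y)|\,\big(a(x+hy)-a_0\big)^2dy,
\end{equation}
and likewise for $b$. The function $b$ has Lipschitz constant $O(\tau^{-\lambda-1})$, and so does $a$ if $\lambda\ge2$. The corresponding brackets are $O(h^2\tau^{-2\lambda-2})=o(\tau^2)$. By \eqref{low}, this proves (iii) for $\lambda\ge2$.

\smallskip
\noindent\textbf{Part (iii) for $\lambda<2$.} Here $K\ge0$, and only the first bracket remains. For $p(x)>0$, put $r_0:=p(x)/g_\tau(x)\lesssim1/\tau$ and $a_0:=\lambda r_0^{\lambda-1}$. Then
\begin{gather*}
|r(x+hy)-r_0|\lesssim(h/\tau)(1+r_0)(1+|y|),\\
|r^{\lambda-1}-r_0^{\lambda-1}|\le\min\big(|r-r_0|^{\lambda-1},r_0^{\lambda-2}|r-r_0|\big).
\end{gather*}
So \eqref{br} is $\lesssim\min\{1,h/(\tau r_0)\}+h^2/\tau^4$. On $\{g\ge\tau/4\}$ we have $p/r_0=g_\tau\lesssim g$. The set $\{g<\tau/4\}$ has $p$-mass at most $2\mu$, because from each of its points the kernel $K_h$ sends at least half of its mass into $B$. The integral of the bracket against $p$ is therefore
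\[
\lesssim\mu+h/\tau+h^2/\tau^4=\mu+o(\tau^2).
\]
Finally, $\mu\le\tau^3+\tau^{-9}\mu^{2\lambda}=o(n\omega^2)$ by \eqref{margin}, \eqref{par} and \eqref{low}.

\smallskip
\noindent\textbf{Part (iv) for signed kernels.} Here $\lambda\ge2$. Expand $p(x+hy)$ around $x$ to degree $\lfloor s\rfloor$, with integral remainder. By the Nikol'ski condition, the remainder has $L^2(dx)$-norm $\lesssim|hy|^s$. Integration against $K$ removes the nonconstant polynomial terms. Minkowski's inequality gives $\|f-p\|_2\lesssim h^s$, and likewise $\|g-q\|_2\lesssim h^s$.

Let $\tilde r:=(|f|+p)/g_\tau$, so that $\tilde r\lesssim1+\rho\lesssim1/\tau$. By \eqref{bias1}, on the segment from $(p,q)$ to $(f,g)$ the squared gradient of $x^\lambda y_\tau^{1-\lambda}$ is
\[
\lesssim\tilde r^{2\lambda-2}(1+\tilde r)^2\lesssim\tau^{-2}(|f|+p)(1+\rho)^{2\lambda-2}.
\]
Since $\int p^\lambda q_\tau^{1-\lambda}\le I$, the Cauchy--Schwarz inequality and \eqref{comp} give
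\[
(J-I)_+\lesssim h^s\tau^{-1}M_{2\lambda-2}^{1/2}.
\]
The right side is $O(h^s\tau^{-\lambda})=o(1)$ and $I\ge1$, so $G_+-G\lesssim(J-I)_+$. The estimate of the first bracket above shows that $\lambda^2(T_1-J^2)=\Var((K_h*a)(X_1))+o(\tau^2)$. By \eqref{M} and \eqref{low}, it follows that $M_{2\lambda-2}\lesssim J^2+\sigma^2\lesssim\sigma^2/\tau^2$. With \eqref{par} and $\lambda\ge2$ we obtain
\[
G_+-G\lesssim h^s\tau^{-2}\sigma=o(\sigma/\sqrt n),
\]
which proves (iv).\hfill$\square$

\end{document}
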